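# Optimal state feedback under stationary loads: worst-case loss of the Riccati gain and hardness for district heating loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent controllers for district heating systems (DHSs) learn a static gain for an augmented model driven by the increments of the heat load, and take the Riccati gain as their target. However, the increments of a stationary load are not white. This paper asks how good the Riccati gain is under correlated noise, and whether the best gain can be found instead. For every stationary noise, the worst cost ratio over all linear plants between the Riccati gain and the best static gain is shown to be exactly $1/(1-\rho^2)$, where $\rho$ is the maximal linear correlation between the past and the future of the noise. Increments of a load with a spectral density have $\rho=1$. For a loop of $n$ identical compartments with one producer, and temporally white but spatially correlated heat fluctuations in all compartments, the optimal cost is NP-hard to approximate within $2^n$. For general two-input plants, approximation within some constant is NP-hard for every fixed nonconstant scalar spectral density bounded above and away from zero. Finally, for each $\rho\in(0,1)$ we give a noise model for which every factor below $1/(1-\rho^2)$ is NP-hard.

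**Highlights**

- The worst-case loss from ignoring noise correlation in the LQR is determined exactly.
- Policy optimization is inapproximable on a heating loop with spatially correlated white loads.
- Arbitrarily weak noise colour makes optimal static state feedback NP-hard.
- Among guarantees depending only on $\rho$, that of the Riccati gain is best possible unless P = NP.

**Keywords:** District heating systems; Linear quadratic regulator; Correlated disturbances; Policy optimization; Computational complexity

## 1. Introduction

District heating systems (DHSs) must follow an uncertain demand while remaining close to an economic optimum. Yi and Lestas [1] achieve this without forecasts by differencing the temperature dynamics and appending an optimality error to the state. They learn a static gain for the resulting linear quadratic regulator (LQR) problem and measure regret against the Riccati gain.

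Differencing also acts on the disturbance. If $d_k$ is the load fluctuation, the augmented system is driven by $w_k=d_k-d_{k-1}$. The Lyapunov equation used for the cost in [1] treats $w$ as white. This is correct when the load is a random walk, but not when it fluctuates around a fixed level. We study the same policy class under the cost that such a load actually produces.

### 1.1. Incremental models and policy optimization

Incremental models are a classical route to offset-free control [2]. Under white noise, the LQR cost is gradient dominated on its sublevel sets, so gradient methods find the optimal gain [3]. Data-Enabled Policy Optimization (DeePO) [4] and its DHS version [1] build on this property. The results below do not contradict these guarantees, which concern the white-noise cost. They limit how far such guarantees can be extended.

### 1.2. Linear quadratic control under correlated disturbances

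Correlated noise is usually handled by enlarging the controller, either with a noise model [5] or with a window of past disturbances [6]. The excess cost of a policy over the clairvoyant one has an exact expression [7,8], and controllers with optimal competitive ratio are known for a given plant [9]. We use the completion of squares from [7,8], but fix the noise and vary the plant. The resulting constant is governed by the angle between past and future studied by Helson and Szegő [10].

### 1.3. Complexity of static feedback

Blondel and Tsitsiklis [11] proved that stabilization is NP-hard when the gain entries are constrained. NP-hardness of unconstrained static *output* feedback was established in 2026 by Löfberg [12] and by Ahmadi, Chaudhry, Narang and Tang [13]; see also [14,15]. We borrow from this work, particularly [12], the idea of packing small stability tests into one polynomial by frequency separation. In our setting the whole state is measured, the gain is unconstrained, and stabilization is easy. The difficulty comes only from the noise correlation.

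### 1.4. Contributions and paper organization

The paper makes three contributions.

- **Exact worst-case loss of the Riccati gain.** For every stationary noise, the worst ratio over plants is $1/(1-\rho^2)$ (Theorem 1).
- **Inapproximability for DHSs.** On a single-producer loop with white, spatially correlated heat fluctuations in all compartments, even an exponential approximation of the optimal static cost is NP-hard (Theorem 2).
- **Hardness for fixed noise, with a sharp constant.** For two-input plants, every fixed nonconstant spectral density bounded above and away from zero gives hardness of approximation. For an explicit family of noises, the hardness threshold equals the constant of Theorem 1 (Theorem 3).

Section 2 recalls the DHS model, and Section 3 evaluates the Riccati gain. Section 4 states the hardness results. Section 5 works out a one-compartment example, and Section 6 concludes. The longer proofs are in the appendices.

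## 2. District heating system model

### 2.1. Temperature dynamics

We use the model of [1] with a single producer, written in deviations from the optimal equilibrium:
$$
T_{k+1}=(I-\tau A_1)T_k+\tau B_1h_k+\tau d_k,\qquad e_k=f^\top T_k. \tag{1}
$$
Here $T_k\in\mathbb R^n$ collects the temperatures of the compartments (edges and nodes), $h_k$ is the heat generation, and $\tau$ is the sampling interval. The positive vector $f$ holds the temperature cost coefficients, and $e_k$ is the optimality error. The heat fluctuation $d_k$ is zero-mean and stationary. We let it enter every compartment, including the producer's, whereas the model equations of [1] place it on the load edges.

Throughout, $\delta_j$ denotes a coordinate vector and $\|\cdot\|$ the Euclidean or induced norm. Stationary means wide-sense stationary, and white means uncorrelated in time.

**Definition 1.** A *heating loop* is the system (1) with $B_1=\delta_1$ and $A_1=I-\Pi$, where $\Pi\delta_j=\delta_{j+1}$ for $j<n$ and $\Pi\delta_n=\delta_1$.

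This is a ring with unit volumes and unit flow.

### 2.2. Augmented dynamics

As in [1], set $x_k=(T_k-T_{k-1},\,e_{k-1})$, $u_k=h_k-h_{k-1}$ and $w_k=d_k-d_{k-1}$. Then
$$
x_{k+1}=Ax_k+Bu_k+B_ww_k, \tag{2}
$$
with
$$
A=\begin{bmatrix}I-\tau A_1&0\\ f^\top&1\end{bmatrix},\qquad
B=\begin{bmatrix}\tau B_1\\0\end{bmatrix},\qquad
B_w=\begin{bmatrix}\tau I\\0\end{bmatrix}. \tag{3}
$$

## 3. Control-oriented formulation under correlated noise

### 3.1. Cost function

A *plant* is any system (2) with $(A,B)$ stabilizable, together with weights $Q,R\succ0$. The noise $w$ is a nonzero, zero-mean stationary process. For a stabilizing feedback $u_k=Kx_k$, applied without exploration, define the stationary costs
$$
C(K)=\mathbb E\,[x_k^\top Qx_k+u_k^\top Ru_k],\qquad C^\star=\inf_{K\text{ stabilizing}}C(K).
$$

**Definition 2.** Let $\mathcal H^-$ and $\mathcal H^+$ be the closed linear spans in $L^2$ of the coordinates of $\{w_k:k<0\}$ and $\{w_k:k\ge0\}$. The *past–future correlation* of $w$ is
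$$
\rho=\sup\{\mathbb E[XY]:X\in\mathcal H^-,\ Y\in\mathcal H^+,\ \mathbb EX^2=\mathbb EY^2=1\}.
$$

White noise has $\rho=0$, and a scalar first-order autoregression with coefficient $a$ has $\rho=|a|$. The DHS noise lies at the other extreme.

**Proposition 1.** *If $d$ is a nonzero stationary process with a spectral density, then $w_k=d_k-d_{k-1}$ has $\rho=1$.*

*Proof.* For $j\ge1$, the coordinates of $d_{-1}-d_{-1-j}$ lie in $\mathcal H^-$, and those of $d_{-1}-d_{-1+j}$ lie in $\mathcal H^+$. Average over $1\le j\le L$. Since $d$ has a spectral density, its time averages tend to zero in mean square. Hence the coordinates of $d_{-1}$ lie in both spaces. ∎

### 3.2. The Riccati benchmark

Let $P$ be the stabilizing solution of the discrete algebraic Riccati equation. Put $S=R+B^\top PB$ and $K_{\rm R}=-S^{-1}B^\top PA$.

**Theorem 1.** *For every stationary noise and every plant,*
$$
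(1-\rho^2)\,C(K_{\rm R})\le C^\star .
$$
*For each fixed noise, the supremum of $C(K_{\rm R})/C^\star$ over plants with $C^\star>0$ equals $1/(1-\rho^2)$, read as $\infty$ when $\rho=1$.*

Appendix A contains the proof. The loss is of second order in $\rho$ and does not depend on the dimension or conditioning of the plant. By Proposition 1, no such uniform bound survives the differencing of a stationary load.

## 4. Complexity of policy optimization

We say that $C^\star$ is *NP-hard to approximate within $\alpha$* if, given rational data and a rational $t>0$, it is NP-hard to distinguish $C^\star\le t$ from $C^\star>\alpha t$. When the noise has a finite-dimensional model with rational data, $C(K)$ can be evaluated from a Lyapunov equation. In that case, unless P = NP, no polynomial-time algorithm returns a gain with $C(K)\le\alpha C^\star$, even if it is given the exact model.

### 4.1. Heating loops with white loads

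**Theorem 2.** *Consider heating loops with $n$ compartments in the augmented form (2)–(3), where $d$ is white with covariance $D\succ0$. The data are $\tau$, $f$, $D$, a diagonal $Q\succ0$ and a scalar $R>0$. Then $C^\star$ is NP-hard to approximate within $2^n$.*

Appendix C contains the proof, which uses two lemmas from Appendix B.

**Remark 1.** These instances are controllable, and $d$ can be taken bounded and i.i.d. They therefore meet the controllability and disturbance assumptions of [1]. If $d$ is replaced by a random walk, the same instances are solved exactly by $K_{\rm R}$.

### 4.2. General plants with a fixed noise model

Differenced noise is an extreme case, so one might expect mild correlation to be harmless. The next result shows that any advantage of one memory state over static feedback can be turned into a hardness factor.

**Proposition 2.** *Fix a stationary process $\bar w$ with spectral density between $\mu^{-1}I$ and $\mu I$ for some $\mu\ge1$. Fix a single-input plant*
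$$
x_{k+1}=A_0x_k+b_0v_k+\bar w_k \tag{4}
$$
*with rational data, weights $Q_0,R_0$, and optimal static cost $C_0$. Suppose that an internally stabilizing controller*
$$
v_k=K_0x_k+m_k,\qquad m_{k+1}=\beta m_k+g^\top x_k,\qquad m_k\in\mathbb R, \tag{5}
$$
*has cost $C_1<C_0$. Then, for two-input plants driven by uncorrelated copies of $\bar w$, the cost $C^\star$ is NP-hard to approximate within any $\alpha\in[1,C_0/C_1)$.*

Appendix D contains the proof. It attaches to (4) a subsystem that a static gain can use as a memory cell exactly when a given formula is satisfiable.

**Theorem 3.** *Consider plants with two inputs.*

*(a) Fix a nonconstant scalar spectral density $\phi$ that is bounded above and away from zero. There is $\alpha_\phi>1$ such that, for noise with spectral density $\phi I$, the cost $C^\star$ is NP-hard to approximate within $\alpha_\phi$.*

*(b) Fix $r\in(0,1)$. Let the noise consist of uncorrelated copies of*
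$$
\bar w_k=\big(\varepsilon_k,\ r\varepsilon_{k-2}+\sqrt{1-r^2}\,\varepsilon'_k\big), \tag{6}
$$
*where $\varepsilon,\varepsilon'$ are uncorrelated white sequences of unit variance. Then $\rho=r$, and $C^\star$ is NP-hard to approximate within any $\alpha\in[1,1/(1-\rho^2))$.*

Appendix E contains the proof. Part (a) covers, for example, first-order autoregressive noise with any fixed nonzero coefficient. For the noise in part (b), the gain that ignores the correlation achieves the factor $1/(1-\rho^2)$ by Theorem 1, and every better factor is NP-hard.

## 5. Worked example

The Riccati gain can be arbitrarily suboptimal on a single compartment. Take $n=1$, $\tau=f=D=1$ and $Q=I$, and let $R\to\infty$. For $u_k=-a(T_k-T_{k-1})-be_{k-1}$, the characteristic polynomial is $p(z)=(z-1)^2+a(z-1)+b$. Stability requires $0<b<a$. The transfer function from $d$ to $e$ is $(z-1)/p(z)$, and the coefficient of $d_{k-1}$ in $u_k$ is $-a$. Hence
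$$
\mathbb Ee^2=\frac{2}{(a-b)(4-2a+b)}\ge\frac1{2a},\qquad \mathbb Eu^2\ge a^2 .
$$
For fixed $a\in(0,1)$ and $b\downarrow0$, the cost tends to $(a^{-1}+2+2Ra^2)/(2-a)$. Taking $a=(4R)^{-1/3}$ matches the lower bound asymptotically, so
$$
C^\star\sim\tfrac34(4R)^{1/3}.
$$

For $K_{\rm R}$, the return-difference identity [5] reads $S|p(z)|^2=R|z-1|^4+|z-1|^2+1$ on $|z|=1$. Comparing powers of $|z-1|^2$ gives
$$
Sb^2=1,\qquad S(a^2-2b-ab)=1,\qquad S(1-a+b)=R.
$$
Since $S\ge R$, it follows that $a^2\sim2R^{-1/2}$, and so $C(K_{\rm R})\ge(2-o(1))R^{1/2}$. The ratio $C(K_{\rm R})/C^\star$ therefore grows at least like $R^{1/6}$.

## 6. Conclusion

Under stationary noise, the Riccati gain loses at most a factor $1/(1-\rho^2)$. This bound is exact for every noise, and no polynomial-time design has a better guarantee in terms of $\rho$ alone unless P = NP. The incremental DHS formulation sends $\rho$ to one, and its optimal static cost is inapproximable already on a loop.

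These are worst-case statements. The reductions use badly scaled data, so strong NP-hardness is not established, and Theorem 2 relies on spatial correlation of the loads. The hardness also concerns static gains only. For a fixed stabilizing gain, the cost is convex in the coefficients of an added finite window of past disturbances, as in [6]. This suggests learning policies with memory when the load is stationary.

## Appendix A. Proof of Theorem 1

**Upper bound.** Put $F=A+BK_{\rm R}$ and $g_k=\sum_{j\ge0}(F^\top)^jPB_ww_{k+j}$. Let $v$ be any process jointly stationary with $w$, not necessarily causal. Let $J(v)$ be the stationary cost of $u=K_{\rm R}x+v$. With $\bar x_k=Fx_k+Bv_k$, the Riccati equation gives
$$
x_k^\top Qx_k+u_k^\top Ru_k=x_k^\top Px_k-\bar x_k^\top P\bar x_k+v_k^\top Sv_k .
$$
Since $x_{k+1}=\bar x_k+B_ww_k$, stationarity shows that $J(v)$ equals $\mathbb E[v_k^\top Sv_k+2\bar x_k^\top PB_ww_k]$ plus a term independent of $v$. Using $PB_ww_k=g_k-F^\top g_{k+1}$ and stationarity again,
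$$
\mathbb E[\bar x_k^\top PB_ww_k]=\mathbb E[(\bar x_{k+1}-F\bar x_k)^\top g_{k+1}]=\mathbb E[(Bv_{k+1}+FB_ww_k)^\top g_{k+1}].
$$
With $X=S^{1/2}v_0$ and $Y=S^{-1/2}B^\top g_0$, we obtain
$$
J(v)=C(K_{\rm R})+\mathbb E\|X\|^2+2\,\mathbb E[X^\top Y].
$$
The choice $v=-S^{-1}B^\top g$, together with $J\ge0$, gives $\mathbb E\|Y\|^2\le C(K_{\rm R})$.

For a stabilizing gain $K$, take $v=(K-K_{\rm R})x$. The coordinates of $X$ lie in $\mathcal H^-$ and those of $Y$ in $\mathcal H^+$. Hence $|\mathbb E X^\top Y|\le\rho(\mathbb E\|X\|^2\,\mathbb E\|Y\|^2)^{1/2}$, and
$$
C(K)\ge C(K_{\rm R})-\rho^2\,\mathbb E\|Y\|^2\ge(1-\rho^2)C(K_{\rm R}).
$$

**Sharpness.** Choose finite combinations $Y_k=\sum_{j=0}^{L-1}\alpha_j^\top w_{k+j}$ and $X_k=\sum_{j=1}^{L}\beta_j^\top w_{k-j}$ of unit variance whose correlation $r$ is arbitrarily close to $\rho$. Let the plant be the shift register
$$
x_k=(u_{k-1},\dots,u_{k-L},w_{k-1},\dots,w_{k-L})
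$$
with scalar input. Both $Y_{k-L}$ and $X_k$ are linear functions of $x_k$. Use the stage cost
$$
(u_{k-L}-Y_{k-L})^2+\epsilon(\|x_k\|^2+u_k^2).
$$
Without noise, the total cost from any initial state is a constant plus $(1+\epsilon(L+1))\sum_{k\ge0}u_k^2$. Thus $K_{\rm R}=0$ and $C(K_{\rm R})\ge1$. The static feedback $u_k=rX_k$ is stabilizing and costs $1-r^2+O(\epsilon)$. Let $\epsilon\to0$ and then $r\to\rho$. ∎

## Appendix B. Two auxiliary lemmas

We reduce from positive one-in-three satisfiability, which is NP-complete [16]. A *formula* is a list of triples of distinct Boolean variables. It is *satisfiable* if some assignment makes exactly one variable in each triple true. A rational number is *short* if its binary length is bounded by a fixed polynomial in the size of the formula.

A polynomial is Hurwitz if all its roots have negative real part. The Hurwitz matrix $(c_{2j-i})$ of a real monic Hurwitz polynomial is totally nonnegative [17,18]. Its entries and $2\times2$ minors show that consecutive coefficients satisfy
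$$
c_j\ge0,\qquad c_jc_{j+1}\ge c_{j-1}c_{j+2}. \tag{7}
$$
We identify $c=(c_0,\dots,c_N)$ with $c(s)=\sum_jc_js^{N-j}$.

**Lemma 1.** *From a formula one can compute in polynomial time an integer $N$ and a rational matrix $\Lambda$ with $N+1$ columns such that:*

*(i) If the formula is satisfiable, there is a monic Hurwitz $c$ of degree $N$ with short coefficients, $\Lambda c=0$ and $\sum_{j\ge1}|c_j|\le1$.*

*(ii) If it is unsatisfiable, every $c\in\mathbb R^{N+1}$ satisfying (7) has $c_0\le\|\Lambda c\|$.*

*Proof.* Let $N$ be four times the number of variables. For a small absolute rational constant $\epsilon>0$, put
$$
\sigma_0=1,\qquad \sigma_j=\sigma_{j-1}\epsilon^{\lceil j/4\rceil},\qquad a_j=c_j/\sigma_j,\qquad \theta_i=a_{4i-2}.
$$
The entries of $\Lambda c$ are $100$ times the following linear forms. For each variable $i$, take
$$
a_{4i}-a_0,\qquad a_{4i-1}-\theta_i,\qquad a_{4i-3}-20\theta_i+57a_0 .
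$$
For each triple $\{i,j,l\}$, take $\theta_i+\theta_j+\theta_l-23a_0$.

(i) Set $a_0=1$, with $\theta_i=17$ for true variables and $\theta_i=3$ for false ones. Choose the other $a_j$ so that all forms vanish. The quartic $q_i$ with coefficients $a_{4i-4},\dots,a_{4i}$ is then
$$
\zeta^4+283\zeta^3+17\zeta^2+17\zeta+1\quad\text{or}\quad\zeta^4+3\zeta^3+3\zeta^2+3\zeta+1 .
$$
Both are Hurwitz by Routh's criterion, since $283\cdot17^2>283^2+17^2$ and $3^3>3^2+3^2$. Fix a closed disc $\mathcal D$ in the open left half-plane whose interior contains their roots. We have
$$
\frac{c(\epsilon^i\zeta)}{\sigma_{4i}(\epsilon^i\zeta)^{N-4i}}=\sum_j\Big[\frac{\sigma_j}{\sigma_{4i}}\epsilon^{i(4i-j)}\Big]a_j\zeta^{4i-j}.
$$
The bracket equals $1$ for $4i-4\le j\le4i$, and is at most $\epsilon^l$ when $j$ is at distance $l$ from this range. The sum is therefore $q_i(\zeta)+O(\epsilon)$ on $\mathcal D$, uniformly in $i$ and $N$.

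For small $\epsilon$, the discs $\epsilon^i\mathcal D$ are disjoint, and Rouché's theorem places four roots of $c$ in each. Thus $c$ is Hurwitz. Also $\sum_{j\ge1}c_j\le283\epsilon/(1-\epsilon)\le1$.

(ii) Suppose $c_0>\|\Lambda c\|$, and scale so that $c_0=1$. Every form then has modulus below $0.01$. Since $\sigma_{4i-2}\sigma_{4i-1}=\sigma_{4i-3}\sigma_{4i}$, (7) gives $a_{4i-2}a_{4i-1}\ge a_{4i-3}a_{4i}$. If $\theta_i\in[4,16]$, this implies
$$
\theta_i(\theta_i+0.01)\ge0.99\,(20\theta_i-57.01).
$$
The inequality fails at $4$ and at $16$, and hence on $[4,16]$ by convexity. So every $\theta_i$ lies in $[0,4)$ or $(16,\infty)$. The sum over each triple is within $0.01$ of $23$, so exactly one of its terms exceeds $16$. This gives a satisfying assignment, a contradiction. ∎

The second lemma shows that the limits used below can be realized with short parameters.

**Lemma 2.** *Let $F(t),W(t),Q(t)$ be matrices of Laurent polynomials with rational coefficients, and let $\kappa$ be rational. Let $L$ be their total dense encoding length. Suppose that, for all sufficiently small $t>0$, the matrix $F$ is Schur stable and $\operatorname{Tr}(Q\Sigma)<\kappa$, where $\Sigma=F\Sigma F^\top+W$. Then this holds for all $0<t\le2^{-\mathrm{poly}(L)}$, for a universal polynomial. The same is true for Hurwitz stability and the continuous-time Lyapunov equation.*

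*Proof.* Stability holds exactly when the Lyapunov operator is invertible and the solution for $W=I$ has positive leading principal minors. By Cramer's rule, these conditions and the trace inequality depend only on the signs of integer polynomials in $t$ whose coefficients have length polynomial in $L$. A nonzero integer polynomial with coefficients bounded by $H$ has no root in $(0,1/(1+H))$. ∎

## Appendix C. Proof of Theorem 2

**Closed loop.** Every gain can be written as $u_k=-g^\top(T_k-T_{k-1})-\tau\beta e_{k-1}$. The closed loop is the differenced form of
$$
\begin{bmatrix}T\\\xi\end{bmatrix}_{k+1}=(I+\tau\mathcal A)\begin{bmatrix}T\\\xi\end{bmatrix}_k+\tau\begin{bmatrix}d_k\\0\end{bmatrix},\qquad
\mathcal A=\begin{bmatrix}-A_1-\delta_1g^\top&-\beta\delta_1\\f^\top&0\end{bmatrix},
$$
and $A+BK$ is similar to $I+\tau\mathcal A$. For the vectors $g$ and $f$, use the notation $g(s)=\sum_{j=1}^ng_j(s+1)^{n-j}$, and likewise $f(s)$. The $j$th entry of $(sI+A_1)^{-1}\delta_1$ is $(s+1)^{n-j}/((s+1)^n-1)$. Therefore
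$$
p(s):=\det(sI-\mathcal A)=s\big((s+1)^n-1\big)+s\,g(s)+\beta f(s). \tag{8}
$$
Since $f(0)>0$, every monic $p$ of degree $n+1$ can be assigned, which proves controllability. With $z=1+\tau s$, the transfer function from the first coordinate of $d$ to $e$ is $sf(s)/p(s)$. Moreover,
$$
u_k=-\tau g^\top d_{k-1}-\tau\,[g^\top\ \ \beta]\,\mathcal A\begin{bmatrix}T\\\xi\end{bmatrix}_{k-1}, \tag{9}
$$
and the two terms are uncorrelated.

**Instance.** Take $N,\Lambda$ from Lemma 1 and set $n=N+2$. Define the integer matrix $G$ by
$$
g(s)=g_1s^{n-1}+\sum_{j=0}^N(Gg)_js^{N-j}.
$$
For parameters $\nu,\tau\in(0,1/3]$ chosen below, set
$$
D=\delta_1\delta_1^\top+\nu^2(\Lambda G)^\top\Lambda G+\tau I,\qquad f=\delta_n+\tau^{n+1}\mathbf 1,
$$
$$
Q=\operatorname{diag}(I_n,\tau^{-1}),\qquad R=(\nu\tau)^{-2}.
$$

**Unsatisfiable formulas.** We find a short $\eta\in(0,1)$, independent of $\nu$ and $\tau$, with $C^\star\ge\eta$. Let $K$ be stabilizing with $C(K)\le1$. By (9), $g^\top Dg\le\nu^2$, so $|g_1|\le1$ and $\|\Lambda Gg\|\le1$.

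The roots of $p$ satisfy $|1+\tau s|<1$. Hence $p$ is Hurwitz and
$$
0<\beta\le\beta f(0)=p(0)\le(2/\tau)^{n+1}.
$$
It follows that the coefficients of positive powers of $s$ in $\beta f(s)$ sum to at most $2^{2n+1}$. Write
$$
p(s)=s^{n+1}+p_1s^n+s\,c(s)+p(0),\qquad c\in\mathbb R^{N+1}.
$$
With $H=4^{n+1}$, (8) gives $|p_1-g_1|\le H$ and $\|c-Gg\|\le H$. The entries of $c$ are consecutive coefficients of $p$, so they satisfy (7). Lemma 1(ii) yields $c_0\le1+H\|\Lambda\|$.

The real parts of the roots $\lambda_i$ of $p$ have the same sign. Consequently
$$
\sum|\lambda_i|^2=2\sum(\operatorname{Re}\lambda_i)^2-\sum\lambda_i^2\le2p_1^2-(p_1^2-2c_0)=p_1^2+2c_0 .
$$
Thus $|\lambda_i|\le H_1$ for a short integer $H_1$ computed from $n$ and $\Lambda$ alone.

For $\tau\le|\omega|\le2\tau$, the point $s=(e^{i\omega}-1)/\tau$ satisfies $1/2\le|s|\le2$. There $|f(s)|\ge1/2$ and $|p(s)|\le(2+H_1)^{n+1}$. Since $D\succeq\delta_1\delta_1^\top$,
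$$
C(K)\ge\frac1{2\pi\tau}\int_{\tau\le|\omega|\le2\tau}\Big|\frac{sf(s)}{p(s)}\Big|^2d\omega\ge\frac{1}{64\,(2+H_1)^{2n+2}}=:\eta .
$$

**Satisfiable formulas.** Define $\eta$ by the same expression, and put $t=2^{-n-1}\eta$. Let $c$ be given by Lemma 1(i). We make four successive choices.

1. Choose $\beta_0>0$ small enough that $q(s)=sc(s)+\beta_0$ is Hurwitz. This is possible because the root at the origin moves to $-\beta_0/c_N+O(\beta_0^2)$.

2. Set $g(s)=\gamma c(s)$ and $\beta=\gamma\beta_0$, so that $g_1=0$ and $\Lambda Gg=0$. At $\tau=0$, (8) becomes $p_\gamma=s((s+1)^n-1)+\gamma q$. As $\gamma\to\infty$, exactly $n-1$ roots tend to those of $q$. Thus $p_\gamma=(s^2+a_\gamma s+b_\gamma)q_\gamma$ with monic $q_\gamma\to q$. Comparing coefficients gives $a_\gamma\to n-c_1>0$ and $b_\gamma=\gamma+O(1)$. So $p_\gamma$ is eventually Hurwitz and, in continuous-time norms,
$$
\|s/p_\gamma\|_{\mathcal H_2}^2\le\frac{\|s/q_\gamma\|_{\mathcal H_\infty}^2}{2a_\gamma b_\gamma}\to0 .
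$$
Choose $\gamma$ so that $p_\gamma$ is Hurwitz and the left side is below $t$.

3. With $\mathcal A$ and $D$ evaluated at $\tau=0$, let $X_0$ solve $\mathcal AX_0+X_0\mathcal A^\top+\operatorname{diag}(D,0)=0$. As $\nu\to0$, $(X_0)_{nn}\to\|s/p_\gamma\|^2_{\mathcal H_2}$. Choose $\nu$ so that $(X_0)_{nn}<t$.

4. Let $\tau\to0$. The gain is eventually stabilizing. The covariance of $(T,\xi)$ is $\tau X_\tau$, where
$$
\mathcal AX_\tau+X_\tau\mathcal A^\top+\tau\mathcal AX_\tau\mathcal A^\top+\operatorname{diag}(D,0)=0,
$$
so $X_\tau\to X_0$. Hence $\tau^{-1}\mathbb Ee^2\to(X_0)_{nn}$ and $\mathbb E\|T_k-T_{k-1}\|^2\to0$. Since $g^\top Dg=\tau\|g\|^2$, (9) gives $R\,\mathbb Eu^2=O(\tau)$. Choose $\tau$ so that $C(K)<t$.

Apply Lemma 2 in turn to $\beta_0$, $1/\gamma$, $\nu$ and $\tau$. In the last application, use the state $(x_k,d_{k-1})$, which is driven by white noise. The length bounds do not depend on the satisfying assignment. All four parameters can therefore be taken to be short powers of two determined by the size of the formula.

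The instance is thus computable in polynomial time. It has $C^\star<t$ if the formula is satisfiable, and $C^\star\ge\eta>2^nt$ otherwise. ∎

## Appendix D. Proof of Proposition 2

By continuity, we may assume that (5) has rational coefficients. Fix rationals $C_1<t_1<t_0<C_0$ with $t_0>\alpha t_1$. In this appendix, a *constant* may depend on these fixed data but not on the formula.

**Instance.** Let $J$ be the shift on $\mathbb R^{N+1}$, with $J\delta_j=\delta_{j+1}$ for $0\le j<N$ and $J\delta_N=0$. Append to (4) the system
$$
y_{k+1}=(I+\tau J)y_k+\delta_0a_k+\Gamma\tilde w_k,\qquad \Gamma=[\,M\Lambda^\top\ \ \nu I\,].
$$
Here $a$ is the second input. The noise $\tilde w$ consists of further uncorrelated copies of $\bar w$, with $\Gamma$ padded by zero columns if needed. The stage cost is
$$
x^\top Q_0x+R_0v^2+a^2+\tau^2\|y\|^2 .
$$
We choose the constant $\nu$, then the constant $M$, and finally a short $\tau$. For every $c\in\mathbb R^{N+1}$ and $z=1+\tau s$,
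$$
c^\top(zI-I-\tau J)^{-1}\delta_0=\frac{c(s)}{\tau s^{N+1}} . \tag{10}
$$

**Satisfiable formulas.** Take $c$ from Lemma 1(i), so that $\|c\|\le2$. Put $\nu=\gamma^{-2}$ and $m=\gamma c^\top y$. Use the static feedback
$$
v=K_0x+m,\qquad a=\gamma^{-1}\big((\beta-1)m+g^\top x\big)-\tau c^\top Jy .
$$
Then
$$
m_{k+1}=\beta m_k+g^\top x_k+\gamma c^\top\Gamma\tilde w_k .
$$
Since $\Lambda c=0$, we have $\|\gamma\Gamma^\top c\|\le2/\gamma$. So $(x,m)$ follows (4)–(5) with a small additional noise. Fix a large integer $\gamma$, independent of $M$, $\tau$ and the formula, such that $\mathbb E[x^\top Q_0x+R_0v^2]$ plus the variance of the first term of $a$ is below $(C_1+t_1)/2$. The total cost is then below $t_1$, provided that the loop is stable and $\tau^2\mathbb E\|y\|^2$ is below a suitable positive constant.

The remaining coordinates $\bar y=(y_1,\dots,y_N)$ satisfy
$$
\bar y_{k+1}=(I+\tau Z)\bar y_k+\tau\gamma^{-1}\delta_1m_k+\bar\Gamma\tilde w_k,
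$$
where $Z$ is the companion matrix of $c$ and $\bar\Gamma$ consists of the last $N$ rows of $\Gamma$. As $Z$ is Hurwitz, the loop is stable for small $\tau$, and the squared $\mathcal H_2$ norm of $(zI-I-\tau Z)^{-1}$ is $O(1/\tau)$. The forcing has spectral density bounded uniformly in $\tau\le1$. Thus $\tau^2\mathbb E\|y\|^2\to0$.

Replacing the noise by unit white noise changes this variance by a factor of at most $\mu$. Lemma 2 therefore gives a short threshold such that $C^\star<t_1$ for all smaller $\tau$.

**Unsatisfiable formulas.** Suppose that a stabilizing gain has cost at most $t_0$. Write its first row as $v=K'x+m$ with $m=c^\top y$, where $K'$ and $c$ are now arbitrary.

The lower bound on the spectral density bounds the $\mathcal H_2$ norms from the noise to $x$, $v$ and $a$ by a constant. The first impulse-response coefficient of $v$ is $[K'\ \ c^\top\Gamma]$, so this row is bounded too. Hence the $\mathcal H_2$ norm from the noise to $m=v-K'x$ is bounded. Let the constant $H$ bound all these quantities. It does not depend on $M$ or $\tau$, and
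$$
\|c\|\le H/\nu,\qquad\|\Lambda c\|\le H/M .
$$

*Step 1: there is a constant $\eta>0$, independent of $M$, such that $\tau\le\eta$ implies $|c_0|>\eta$.*

Otherwise there is a sequence of instances and gains of cost at most $t_0$ along which $\tau\to0$ and $c_0\to0$. The open-loop impulse response from $a$ to $m$ has terms $c^\top(I+\tau J)^j\delta_0$. These are within $((1+\tau)^j-1)H/\nu$ of $c_0$, so each tends to zero. The closed-loop response of $m$ to $\bar w$ is the convolution of this sequence with the bounded response of $a$ to $\bar w$. It therefore tends to zero term by term.

Pass to a subsequence with $K'\to K_\infty$. The responses of $x$ and $v$ to $\bar w$ converge term by term to $(A_0+b_0K_\infty)^j$ and $K_\infty(A_0+b_0K_\infty)^j$. They are bounded in $\ell^2$, so the limits lie in $\ell^2$ and the convergence is weak. In particular, $K_\infty$ stabilizes (4).

The part of $\mathbb E[x^\top Q_0x+R_0v^2]$ due to $\bar w$ is at most $t_0$. It is a continuous nonnegative quadratic form in these responses, and hence weakly lower semicontinuous. This gives $C_0\le t_0$, a contradiction.

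*Step 2: $|c_0|>\eta$ is impossible for small $\tau$.*

Fix an integer $M\ge4H/\eta$ and put $H'=H/(\nu\eta)$. The monic polynomial $\hat c=c/c_0$ satisfies $\|\hat c\|\le H'$ and $\|\Lambda\hat c\|\le1/4$. For $0<\vartheta\le1$, the coefficient vector of $\hat c(s+\vartheta)$ is within $(N+1)2^NH'\vartheta$ of $\hat c$. Choose a short $\vartheta$ with
$$
\|\Lambda\|(N+1)2^NH'\vartheta\le1/4 .
$$
By Lemma 1(ii), $\hat c(s+\vartheta)$ is not Hurwitz. So $c$ has a root $s_0$ with $\operatorname{Re}s_0\ge\vartheta$, and Cauchy's bound gives $|s_0|\le1+H'$.

Put $z_0=1+\tau s_0$. Then $|z_0|^2-1\ge2\tau\vartheta$, so all closed-loop transfer functions are finite at $z_0$. By (10), the input $a$ contributes nothing to $m$ at this point. The closed-loop transfer function $\mathcal G$ from $\tilde w$ to $m$ therefore satisfies
$$
\|\mathcal G(z_0)\|=\tau^{-1}\|c^\top(s_0I-J)^{-1}\Gamma\|\ge\frac{\nu\eta}{\tau(2+H')} .
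$$
Since $\mathcal G$ is strictly causal, the Cauchy–Schwarz inequality gives
$$
H^2\ge\|\mathcal G\|_{\mathcal H_2}^2\ge(|z_0|^2-1)\|\mathcal G(z_0)\|^2\ge\frac{2\vartheta\nu^2\eta^2}{\tau(2+H')^2}.
$$
This fails once $\tau$ is below a constant multiple of $\vartheta$.

Choose a short $\tau$ that meets the requirements of both steps and of the satisfiable case. Then $C^\star<t_1$ for satisfiable formulas, and $C^\star\ge t_0>\alpha t_1$ otherwise. ∎

## Appendix E. Proof of Theorem 3

In each case we supply a plant to which Proposition 2 applies.

**(a)** Let $\bar w$ be scalar with density $\phi$. Consider $x_{k+1}=v_k+\bar w_k$ with stage cost $x^2+Rv^2$, for $R\in\{1,2\}$. The cost of $v=\kappa x$ is continuous on $(-1,1)$ and tends to infinity as $|\kappa|\to1$. It therefore has a minimizer $\kappa_R$.

Suppose that, for both values of $R$, no controller (5) does better. A controller with transfer function $\mathcal K$ produces $v=\mathcal K(z-\mathcal K)^{-1}\bar w$. Perturb $\mathcal K=\kappa_R$ in a direction $\Delta=1$ or $\Delta=1/(z-\beta)$ with $|\beta|<1$. Small perturbations are stabilizing and of the form (5). The first-order change in $v$ is
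$$
\dot v=\frac{z\,\Delta(z)}{(z-\kappa_R)^2}\,\bar w .
$$
These directions $\Delta$ span a dense subspace of the causal $\mathcal H_2$ space, and $z/(z-\kappa_R)^2$ is a unit delay times a causally invertible stable filter. Hence the variables $\dot v_0$ span a dense subspace of $\mathcal H^-$.

The cost equals $\mathbb E[(v_0+\bar w_0)^2+Rv_0^2]$. First-order optimality makes $\bar w_0+(1+R)v_0$ orthogonal to $\mathcal H^-$. So $-(1+R)v_0$ is the projection of $\bar w_0$ onto $\mathcal H^-$, which does not depend on $R$. As $\phi>0$, this means
$$
\frac{2\kappa_1}{z-\kappa_1}=\frac{3\kappa_2}{z-\kappa_2}.
$$
Thus $2\kappa_1=3\kappa_2$ and $2\kappa_1^2=3\kappa_2^2$, which forces $\kappa_1=\kappa_2=0$. The projection is then zero and $\bar w$ is white, a contradiction. Hence one of the two plants admits a controller (5) with $C_1<C_0$.

**(b)** The spectral density of (6) has eigenvalues $1\pm r$. The planes spanned by the pairs $(\bar w^{1}_{k-2},\bar w^{2}_k)$, over all times and copies, are mutually orthogonal. Each lies in the past, lies in the future, or meets them in two lines with correlation $r$. The last case occurs for $k=0,1$, so $\rho=r$.

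Consider the plant
$$
x^1_{k+1}=\bar w^1_k,\qquad x^2_{k+1}=v_k+\bar w^2_k,
$$
with stage cost $(x^2)^2+\epsilon((x^1)^2+v^2)$. A gain $v=\kappa_1x^1+\kappa_2x^2$ is stabilizing exactly when $|\kappa_2|<1$. The forcing $\kappa_1\varepsilon_{k-1}+\bar w_k^2$ of the second state has variance $1+\kappa_1^2$, lag-one covariance $r\kappa_1$, and no correlation at longer lags. Therefore
$$
\mathbb E(x^2)^2=\frac{1+\kappa_1^2+2r\kappa_1\kappa_2}{1-\kappa_2^2}\ge\frac{1-r^2\kappa_2^2}{1-\kappa_2^2}\ge1,
$$
and $C_0\ge1$. The controller $v_k=m_k$, $m_{k+1}=-rx^1_k$ cancels the term $r\varepsilon_{k-2}$ and has $C_1\le1-r^2+2\epsilon$. Given $\alpha<1/(1-r^2)$, a small rational $\epsilon$ makes $C_0/C_1>\alpha$. ∎
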